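\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of local boundary exponential stabilization of
1-D inhomogeneous quasilinear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a new proof of a theorem of Hu, Vazquez, Di Meglio and Krstic on
$n\times n$ inhomogeneous quasilinear hyperbolic systems with $C^2$ coefficients and
distinct nonzero speeds. If all the components entering at one end are controlled, a single
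linear feedback makes sufficiently small compatible data decay in $H^2$ at any prescribed
exponential rate. The feedback is obtained from one energy estimate and the Riesz
representation theorem, with no backstepping transformation and no kernel equations.
\end{abstract}

\section{Introduction and Main Result}\label{intro}

We study the system
\begin{equation}\label{sys}
u_t+A(x,u)u_x=F(x,u),\qquad x\in[0,1],\ t\ge0,
\end{equation}
for an unknown $u(t,x)\in\R^n$. The matrix $A$ and the vector $F$ are of class $C^2$,
$F(x,0)\equiv0$, and $\Sigma(x):=F_u(x,0)$ is of class $C^2$. The matrix
$\Lambda(x):=A(x,0)$ is diagonal, with entries
\begin{equation}\label{order}
\Lambda_1(x)<\dots<\Lambda_m(x)<0<\Lambda_{m+1}(x)<\dots<\Lambda_n(x),\qquad x\in[0,1].
\end{equation}
Write $u=(u_-,u_+)\in\R^m\times\R^{n-m}$. The boundary and initial conditions are
\begin{equation}\label{bc}
u_+(t,0)=G(u_-(t,0)),\qquad u_-(t,1)=h(t),\qquad u(0,x)=\phi(x),
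\end{equation}
where $G$ is of class $C^2$, $G(0)=0$, and $h$ is the control. We put $Q:=G'(0)$. The
problem is to find a linear law $h(t)=\B u(t,\cdot)$ under which small solutions decay in
$H^2$ at an arbitrary exponential rate.

Three methods have been used for such problems. Estimates along characteristics \cite{GL,Li}
and weighted Lyapunov functions \cite{CBA,BC} give dissipative boundary conditions, but they
need restrictions on the source term. Backstepping allows an arbitrary source. It solved the
problem for $n=2$ in the work of Coron, Vazquez, Krstic and Bastin \cite{CVKB}, and for all
$n$ in the work of Hu, Vazquez, Di Meglio and Krstic \cite{HVDK}, which builds on the linear
theory of \cite{HDVK}. That proof solves $n^2$ coupled kernel equations by successive
approximations. It then establishes piecewise $C^2$ regularity of the kernel and of the
inverse kernel, and $C^1$ regularity of their traces. Finally it estimates three Lyapunov
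functions along the transformed system, whose nonlinear terms are nonlocal. Later refinements
of the linear theory \cite{CHO,CHOS} also rest on kernel equations.

In this paper we use no integral transformation. An energy estimate on a triangle shows that,
for the linearized system, the value with which the $i$-th controlled component reaches $x=0$
equals its input, plus a bounded functional of the present state, plus a bounded functional
of the traces of the \emph{faster} controlled components. The feedback cancels the second
term, so the traces vanish one after another. For the nonlinear system this makes the $L^2$
norm quadratically small after a fixed time. One further estimate passes from $L^2$ to $H^2$,
and it needs no regularity of the gain.

Several ingredients have precedents. The cascade from fast to slow components is that of the
target system in \cite{HDVK,HVDK}, and the tilted time of Lemma~\ref{trace} is a counterpart
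of the tilted variable in the successive approximations of \cite{HDVK}. Prescribing the future
trace at the uncontrolled end is the principle of the predictive controllers of Strecker, Aamo
and Cantoni; see \cite{SAC} for a nonlinear feedback for $2\times2$ systems. Exchanging $t$
and $x$ is classical \cite{LR}, as is turning an a priori estimate into a representation by
duality. The weights and the symmetrizer of Lemma~\ref{energy} come from \cite{CBA}.
Combining a low-order linear estimate with a high-order damping estimate, obtained from a
Kawashima-type correction, is a method from the stability theory of travelling waves; see
Rodrigues and Zumbrun \cite{RZ} and, closest to our use, Faye and Rodrigues \cite{FR}. The
contribution here is the construction of the gain in \S\ref{linear}, together with the
observation that this method works for a gain that is merely square integrable.

For $\phi\in H^2$ let $\psi:=F(\cdot,\phi)-A(\cdot,\phi)\phi'$. The $C^1$ compatibility
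conditions at $(t,x)=(0,0)$ and $(0,1)$ read
\begin{align}
&\phi_+(0)=G(\phi_-(0)),&&\psi_+(0)=G'(\phi_-(0))\psi_-(0),\label{c0}\\
&\phi_-(1)=\B\phi,&&\psi_-(1)=\B\psi.\label{c1}
\end{align}
We prove the following result, which is \cite[Theorem 1.1]{HVDK}.

\begin{thm}\label{main}
Under the above assumptions there is $K\in L^2((0,1);\R^{m\times n})$ such that the feedback
\begin{equation}\label{fb}
h(t)=\B u(t,\cdot):=\int_0^1K(x)u(t,x)\,dx
\end{equation}
has the following property. For every $\lambda>0$ there are $\delta,c>0$ such that, if
$\phi\in H^2$ satisfies \eqref{c0}, \eqref{c1} and $\|\phi\|_{H^2}\le\delta$, then
\eqref{sys}, \eqref{bc}, \eqref{fb} has a unique solution
$u\in C^0([0,\infty);H^2(0,1)^n)$, and
\[
\|u(t,\cdot)\|_{H^2}\le c\,e^{-\lambda t}\|\phi\|_{H^2},\qquad t\ge0.
\]
\end{thm}

\begin{rem}
The operator $\B$ does not depend on $\lambda$, and it is continuous on $L^2$, hence on $H^2$.
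We do not claim that $K$ is the backstepping gain. Conditions \eqref{c0}--\eqref{c1} are also
assumed in \cite{HVDK}, and they are necessary for a solution of this class to exist.
\end{rem}

\begin{rem}
In \cite{HVDK} the $C^2$ hypothesis on $F$ is worded with respect to $u$. Since an $H^2$
theory also differentiates $F$ in $x$, we read it jointly in $(x,u)$, as for $A$. The
derivative $F_{xx}$ enters only through the textbook local existence theorem
(Theorem~\ref{local}), which is the one result on hyperbolic systems that we quote.
\end{rem}

In \S\ref{linear} we construct the gain, and in \S\ref{design} we apply it to \eqref{sys}.
Theorem~\ref{main} is proved in \S\ref{proof}. The appendix contains the routine passage from
local boundary conditions to the nonlocal condition \eqref{fb} in the existence theory.
Throughout, $\|\cdot\|$ is the norm of $L^2(0,1)$. Constants $C$ do not depend on the
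functions being estimated or on the time horizon $T$, while constants $C_T$ may depend on $T$.

\section{Preliminaries--Linear Case}\label{linear}

In this section we assume that $\Sigma_{ii}\equiv0$ for all $i$, which will be arranged in
\S\ref{design}. For an \emph{arbitrary} $w\in C^1([0,T]\times[0,1];\R^n)$, define the
residuals
\begin{equation}\label{res}
f:=w_t+\Lambda w_x-\Sigma w,\qquad g:=w_+(\cdot,0)-Qw_-(\cdot,0),\qquad
d_T(w):=\max|f|+\max|g|.
\end{equation}
Let $\kappa:=\max_{j,x}|\Lambda_j(x)|^{-1}$ and $T_0:=(m+1)\kappa$.

\subsection{Energy estimate on a characteristic triangle}

Fix $i\le m$. The $i$-th characteristic issued from $(t,x)=(0,1)$ is the curve
\[
t=s_i(x):=\int_x^1\frac{d\xi}{|\Lambda_i(\xi)|}.
\]
It satisfies $s_i'=1/\Lambda_i$ and reaches $x=0$ at time $\tau_i:=s_i(0)\le\kappa$. For
$w\in C^1([0,\tau_i]\times[0,1];\R^n)$ put
\[
Jw:=\big(w(0,\cdot),\ (w_j(\cdot,0))_{j<i},\ f,\ g\big).
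\]
The map $J$ is linear, with values in the Hilbert space
\[
X:=L^2(0,1)^n\times L^2(0,\tau_i)^{i-1}\times L^2((0,\tau_i)\times(0,1))^n
\times L^2(0,\tau_i)^{n-m}.
\]

\begin{lemma}\label{trace}
For all such $w$,
\[
\sum_{j\ne i}\int_0^1w_j(s_i(x),x)^2\,dx\le C\|Jw\|_X^2.
\]
\end{lemma}

\begin{proof}
Let $p_j=-1$ for $j<i$, $p_j=b$ for $i\le j\le m$, and $p_j=1$ for $j>m$. At $x=0$ we have
$w_+=Qw_-+g$, and $\Lambda_j<0$ for $j\le m$. So we can fix $b>0$ so large that
\begin{equation}\label{left}
\sum_jp_j\Lambda_jw_j^2\le C\Big(\sum_{j<i}w_j^2+|g|^2\Big)\qquad\text{at }x=0.
\end{equation}
By \eqref{order}, $\Lambda_j/\Lambda_i>1$ for $j<i$ and $\Lambda_j/\Lambda_i<1$ for $j>i$.
Hence, for $\theta\in(0,1)$ close to $1$ and some $a>0$,
\begin{equation}\label{signs}
p_j\Big(1-\theta\frac{\Lambda_j}{\Lambda_i}\Big)\ge a\quad\text{for all }j,\qquad
p_j\Big(1-\frac{\Lambda_j}{\Lambda_i}\Big)\ge a\quad\text{for }j\ne i.
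\end{equation}
Let $\omega:=e^{-\rho(t-\theta s_i(x))}$. If $\rho$ is fixed large enough, the first
inequality in \eqref{signs} gives
\begin{align*}
&\partial_t\Big(\omega\sum_jp_jw_j^2\Big)+\partial_x\Big(\omega\sum_jp_j\Lambda_jw_j^2\Big)\\
&\qquad=\omega\sum_jp_j\Big[-\rho\Big(1-\theta\frac{\Lambda_j}{\Lambda_i}\Big)w_j^2
+\Lambda_j'w_j^2+2w_j(\Sigma w+f)_j\Big]\le\omega|f|^2.
\end{align*}
Integrating over the triangle $\Omega=\{0\le x\le1,\ 0\le t\le s_i(x)\}$, we obtain
\begin{align*}
\int_0^1\omega\sum_jp_j\Big(1-\frac{\Lambda_j}{\Lambda_i}\Big)w_j^2\Big|_{t=s_i(x)}dx
&\le\int_0^1\omega\sum_jp_jw_j^2\Big|_{t=0}dx\\
&\quad+\int_0^{\tau_i}\omega\sum_jp_j\Lambda_jw_j^2\Big|_{x=0}dt+\iint_\Omega\omega|f|^2 .
\end{align*}
By \eqref{left} the right side is at most $C\|Jw\|_X^2$. On the left the term $j=i$ vanishes,
and the second inequality in \eqref{signs} applies to the others.
\end{proof}

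\subsection{Construction of the gain}

\begin{lemma}\label{gain}
For each $i\le m$ there is $k_i\in L^2(0,1)^n$ such that every
$w\in C^1([0,\tau_i]\times[0,1];\R^n)$ satisfies
\[
\Big|w_i(\tau_i,0)-w_i(0,1)+\int_0^1k_i(x)^Tw(0,x)\,dx\Big|
\le C\Big(\sum_{j<i}\max_{[0,\tau_i]}|w_j(\cdot,0)|+d_{\tau_i}(w)\Big).
\]
\end{lemma}

\begin{proof}
Integration along the characteristic gives
\[
w_i(\tau_i,0)-w_i(0,1)=\ell(w)+\int_0^1\frac{f_i(s_i(x),x)}{|\Lambda_i(x)|}\,dx,\qquad
\ell(w):=\int_0^1\frac{(\Sigma w)_i(s_i(x),x)}{|\Lambda_i(x)|}\,dx .
\]
Since $\Sigma_{ii}=0$, Lemma~\ref{trace} shows that $|\ell(w)|\le C\|Jw\|_X$. Thus
$Jw\mapsto\ell(w)$ is a well-defined bounded linear form on the range of $J$. By the Riesz
theorem in the closure of that range, there is $\zeta\in X$ with
$\ell(w)=\langle\zeta,Jw\rangle_X$ for all $w$. Let $-k_i$ be the first component of $\zeta$.
The contributions of the other three components, and the integral of $f_i$, are bounded by the
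right side of the asserted inequality.
\end{proof}

Let $K$ be the matrix with rows $k_1^T,\dots,k_m^T$, and define $\B$ by \eqref{fb}.

\subsection{The closed-loop estimate}

\begin{proposition}\label{lin}
Let $T>T_0$, and let $w\in C^1([0,T+\kappa]\times[0,1];\R^n)$ satisfy
$w_-(t,1)=\B w(t,\cdot)$ for all $t$. Then
\[
\int_{T_0}^T\|w(t,\cdot)\|^2dt\le C_T\,d_{T+\kappa}(w)^2 .
\]
\end{proposition}

\begin{proof}
Write $d=d_{T+\kappa}(w)$. For $i\le m$ and $\tau_i\le t\le T+\kappa$, Lemma~\ref{gain}
applied to $w(t-\tau_i+\cdot,\cdot)$ gives
\[
|w_i(t,0)|\le C\Big(\sum_{j<i}\max_{[t-\tau_i,t]}|w_j(\cdot,0)|+d\Big).
\]
By induction on $i$, $|w_i(t,0)|\le Cd$ for $t\ge i\kappa$. Since $w_+=Qw_-+g$ at $x=0$, it
follows that $|w(t,0)|\le Cd$ on $[m\kappa,T+\kappa]$.

Now take $x$ as the evolution variable, and set
\[
I(x):=\int_{\alpha(x)}^{\beta(x)}|w(t,x)|^2dt,\qquad
\alpha(x):=T_0-\kappa(1-x),\quad\beta(x):=T+\kappa(1-x).
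\]
We have just shown that $I(0)\le C_Td^2$. From $w_x=\Lambda^{-1}(-w_t+\Sigma w+f)$ we get
\[
I'=-w^T(\kappa+\Lambda^{-1})w\big|_{t=\beta}-w^T(\kappa-\Lambda^{-1})w\big|_{t=\alpha}
+2\int_\alpha^\beta w^T\Lambda^{-1}(\Sigma w+f)\,dt\le CI+C_Td^2,
\]
because $\kappa\pm\Lambda^{-1}\ge0$. By Gronwall's lemma $I\le C_Td^2$ on $[0,1]$. It remains
to integrate in $x$.
\end{proof}

\section{Boundary control design for the nonlinear system}\label{design}

As in \cite{CVKB,HVDK}, the diagonal of $\Sigma$ is removed by rescaling the components. Let
$\Phi(x)$ be the diagonal matrix with entries $\exp(-\int_0^x\Sigma_{ii}/\Lambda_i)$. Then
$\tilde u=\Phi u$ solves a system of the form \eqref{sys} with
\[
\tilde A=\Phi A(x,\Phi^{-1}\tilde u)\Phi^{-1},\qquad
\tilde F=\Phi F(x,\Phi^{-1}\tilde u)+\tilde A\Phi'\Phi^{-1}\tilde u .
\]
Since $\Phi\in C^3$ and $\Phi(0)$ is the identity, this system satisfies the assumptions of
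\S\ref{intro} with the same $\Lambda$ and $G$. Moreover $\tilde F_{\tilde u}(x,0)$ has zero
diagonal. The rescaling preserves the form \eqref{fb} of the feedback, the compatibility
conditions and, up to equivalence, the $H^2$ norm. We therefore assume from now on that
$\Sigma_{ii}\equiv0$, and we use the gain $K$ of \S\ref{linear}.

By a \emph{solution} on $[0,T]$ we always mean one in $C^0([0,T];H^2)$. By \eqref{sys} it also
belongs to $C^1([0,T];H^1)\cap C^2([0,T];L^2)$, and it is a $C^1$ function of $(t,x)$. Its
residuals \eqref{res} are quadratic:
\[
f=(\Lambda-A(x,u))u_x+F(x,u)-\Sigma u,\qquad g=G(u_-(\cdot,0))-Qu_-(\cdot,0).
\]
So, by Proposition~\ref{lin}, if $T>T_0$ and $u$ is a closed-loop solution on $[0,T+\kappa]$
with $\|u(t)\|_{H^2}\le1$, then
\begin{equation}\label{low}
\int_{T_0}^T\|u(t)\|^2dt\le C_T\max_{0\le t\le T+\kappa}\|u(t)\|_{H^2}^4 .
\end{equation}

\section{Proof of Theorem \ref{main}}\label{proof}

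\subsection{Definitions}

A solution of \eqref{sys} is called \emph{$\varepsilon$-small} if
$\|u(t)\|_{H^2}\le\varepsilon$ for all $t$. Put $q:=|Q|+1$. We always take $\varepsilon\le1$
so small that $|G'|\le q$ on a ball containing the values of $u_-$ for all such solutions.
Along a solution we write $A=A(x,u(t,x))$ and
\[
\mathcal D:=\partial_t+A\partial_x .
\]
We shall use the interpolation inequality
\begin{equation}\label{interp}
\|u\|_{C^1([0,1])}\le\eta\|u\|_{H^2}+C_\eta\|u\|\qquad(\eta>0).
\end{equation}
In this section the constants may also depend on a rate $\mu$.

\subsection{Analyzing the growth of a weighted $L^2$ norm}

\begin{lemma}\label{energy}
For every $\mu>0$ there are $\varepsilon,C>0$ and a symmetric $C^2$ matrix $R(x,u)$, uniformly
positive definite for $u$ near $0$, with the following property. Let $u$ be an
$\varepsilon$-small solution of \eqref{sys}, and let
$z\in C^0([0,T];H^1)\cap C^1([0,T];L^2)$ satisfy $|z_+(t,0)|\le q|z_-(t,0)|+\gamma(t)$. Then
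$V[z]:=\int_0^1z^TR(x,u)z\,dx$ satisfies
\[
\frac{d}{dt}V[z]\le-\mu V[z]+C\big(\|\mathcal Dz\|^2+\gamma^2+|z_-(t,1)|^2\big).
\]
\end{lemma}

\begin{proof}
The eigenvalues \eqref{order} are simple. Hence for small $u$ there is a $C^2$ matrix $L(x,u)$
of left eigenvectors of $A(x,u)$, equal to the identity at $u=0$. Let
$\rho:=\kappa(\mu+2)$, $b:=4q^2+1$, and
\[
P(x):=|\Lambda(x)|^{-1}\diag(be^{\rho x}I_m,\ e^{-\rho x}I_{n-m}),\qquad
R:=L^TPL,\qquad S:=RA,
\]
where $|\Lambda|=\diag(|\Lambda_j|)$. The matrix $S=L^TP(LAL^{-1})L$ is symmetric. Therefore,
with total derivatives of $R$ and $S$,
\[
\frac{d}{dt}V[z]=\int_0^1z^T(\partial_tR+\partial_xS)z\,dx+2\int_0^1z^TR\,\mathcal Dz\,dx
-\big[z^TSz\big]_{x=0}^{x=1}.
\]
For $u\equiv0$ we have $R=P$, $S=\diag(-be^{\rho x}I_m,e^{-\rho x}I_{n-m})$ and
$\partial_tR+\partial_xS=-\rho|\Lambda|P\le-(\mu+2)P$. For an $\varepsilon$-small solution
these matrices change by $O(\varepsilon)$ uniformly. So for small $\varepsilon$ the first
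integral is at most $-(\mu+1)V[z]$, and the boundary term is at most
\[
2|z_+(t,0)|^2-4q^2|z_-(t,0)|^2+C|z_-(t,1)|^2\le4\gamma^2+C|z_-(t,1)|^2 .
\]
The remaining term is at most $V[z]+C\|\mathcal Dz\|^2$.
\end{proof}

\subsection{Analyzing the growth of $\|u\|_{H^2}$}

We would like to apply Lemma~\ref{energy} to $u_{tt}$, but $\mathcal Du_{tt}$ contains the
top-order term $\Sigma u_{tt}$. A lower-order correction removes it. Define a $C^1$ matrix
$N(x)$ by $N_{ii}:=0$ and $N_{ij}:=\Lambda_j\Sigma_{ij}/(\Lambda_i-\Lambda_j)$ for $i\ne j$, so
that
\begin{equation}\label{N}
\Sigma+N-\Lambda N\Lambda^{-1}=0 .
\end{equation}

\begin{proposition}\label{damp}
For every $\mu>0$ there are $\varepsilon,C>0$ with the following property. For every
$\varepsilon$-small solution of \eqref{sys}, \eqref{bc} on $[0,T]$ with $h\in H^2(0,T)^m$,
there is a continuous function $E(t)$ such that
$C^{-1}\|u\|_{H^2}^2\le E\le C\|u\|_{H^2}^2$ and, in the sense of distributions,
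\begin{equation}\label{open}
\dot E\le-\mu E+C\big(\|u\|^2+|\ddot h|^2\big).
\end{equation}
If $h=\B u$ (in which case $h\in C^2$ automatically), then
\begin{equation}\label{closed}
\dot E\le-\mu E+C\|u\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Take $\varepsilon$ and $V$ from Lemma~\ref{energy} with the rate $\mu+2$, and set
\[
v:=u_t,\qquad z:=v_t+Nv,\qquad E:=V[z]+\|u\|^2 .
\]
Let $\Oo$ denote any function whose $L^2$ norm at time $t$ is at most $C\|u(t)\|_{C^1}$.

\emph{Equivalence of norms.} We have $v=F-Au_x$, so $|v|\le C\|u\|_{C^1}$. Differentiating
this identity in $x$ and in $t$, and using $F_x(x,0)=0$, we get
\[
v_x=-\Lambda u_{xx}+\Oo,\qquad \mathcal Dv=r:=F_uv-(A_uv)u_x=\Oo .
\]
Consequently
\begin{equation}\label{vt}
v_t=-\Lambda v_x+\Oo=\Lambda^2u_{xx}+\Oo,\qquad z=\Lambda^2u_{xx}+\Oo .
\end{equation}
With \eqref{interp}, this shows that $E$ is equivalent to $\|u\|_{H^2}^2$.

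\emph{The equation for $z$.} The function $r$ belongs to $C^1([0,T];L^2)$, and
\[
r_t-(A_uv)v_x=F_uv_t+F_{uu}(v,v)-\big(A_uv_t+A_{uu}(v,v)\big)u_x-2(A_uv)v_x=\Sigma v_t+\Oo .
\]
Indeed, $v_t$ and $v_x$ are bounded in $L^2$, while $F_u-\Sigma$, $v$ and $u_x$ are pointwise
at most $C\|u\|_{C^1}$. Next, by \eqref{vt},
\[
\mathcal D(Nv)=Nv_t+\Lambda Nv_x+\Oo=(N-\Lambda N\Lambda^{-1})v_t+\Oo .
\]
By \eqref{N}, the top-order terms cancel in the sum:
\begin{equation}\label{Y}
Y:=r_t-(A_uv)v_x+\mathcal D(Nv)=\Oo .
\end{equation}

\emph{The energy inequality.} Since $z$ is only in $C^0([0,T];L^2)$, we apply
Lemma~\ref{energy} to $z^\sigma:=\Delta_\sigma v+Nv$, where
$\Delta_\sigma v(t):=(v(t+\sigma)-v(t))/\sigma$. As $\sigma\downarrow0$,
\[
z^\sigma\to z,\qquad
\mathcal Dz^\sigma=\Delta_\sigma r-(\Delta_\sigma A)\,v_x(t+\sigma)+\mathcal D(Nv)\to Y
\]
in $L^2(0,1)$, locally uniformly in $t\in[0,T)$. At $x=0$ we have $v_+=G'(u_-)v_-$, whence
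\[
|z^\sigma_+(t,0)|\le q|z^\sigma_-(t,0)|+C\big(|v(t,0)|+|v(t+\sigma,0)|\big).
\]
At $x=1$ we have $z^\sigma_-=\Delta_\sigma\dot h+(Nv)_-$, and
$\Delta_\sigma\dot h\to\ddot h$ in $L^2_{\rm loc}$. We let $\sigma\to0$, use \eqref{Y}, and add
the inequality $\frac{d}{dt}\|u\|^2\le C\|u\|_{C^1}^2$. This gives
\[
\dot E\le-(\mu+2)E+C\big(\|u\|_{C^1}^2+|\ddot h|^2\big)
\le-(\mu+1)E+C\big(\|u\|^2+|\ddot h|^2\big),
\]
where the last step uses \eqref{interp}. In particular \eqref{open} holds.

\emph{The feedback term.} Let $h=\B u$. By \eqref{vt},
$|\ddot h|\le|\int_0^1K\Lambda^2u_{xx}\,dx|+C\|u\|_{C^1}$. Approximate $K\Lambda^2$ in $L^2$ by
a matrix in $C_c^\infty(0,1)$, integrate the smooth part twice by parts, and use
\eqref{interp}. This yields
\[
|\ddot h|\le\eta\|u\|_{H^2}+C_\eta\|u\|\qquad\text{for every }\eta>0 .
\]
For small $\eta$, the term $C|\ddot h|^2$ above is therefore at most $E+C\|u\|^2$, and
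\eqref{closed} follows.
\end{proof}

\subsection{Proof of the $H^2$ stability}

Given $\lambda>0$, let $\mu:=2\lambda+1$ and take $\varepsilon$ from Proposition~\ref{damp}.
Let $T>T_0$, and let $\phi$ satisfy \eqref{c0}--\eqref{c1} and $\|\phi\|_{H^2}\le\delta$. If
$\delta$ is small, depending on $T$ and $\mu$, Proposition~\ref{wp} gives a unique closed-loop
solution on $[0,T+\kappa]$. It satisfies $\|u(t)\|_{H^2}\le Ce^{Ct}\|\phi\|_{H^2}$ and is
$\varepsilon$-small. We integrate \eqref{closed} over $[T_0,T]$ and use \eqref{low}:
\[
\|u(T)\|_{H^2}^2\le Ce^{-\mu(T-T_0)}\|u(T_0)\|_{H^2}^2+C\int_{T_0}^T\|u\|^2dt
\le\big(C_*e^{-\mu T}+C_T\delta^2\big)\|\phi\|_{H^2}^2 ,
\]
where $C_*$ does not depend on $T$. Fix $T$ with $C_*e^{-T}\le\frac12$, and then reduce
$\delta$ so that $C_T\delta^2\le\frac12e^{-2\lambda T}$. We obtain
\[
\|u(T)\|_{H^2}\le e^{-\lambda T}\|\phi\|_{H^2}.
\]
The state $u(T)$ again satisfies \eqref{c0}--\eqref{c1} and has norm at most $\delta$, so the
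argument can be repeated from the times $T,2T,\dots$. Hence the solution is global and unique,
and for $jT\le t\le(j+1)T$,
\[
\|u(t)\|_{H^2}\le Ce^{CT}e^{-\lambda jT}\|\phi\|_{H^2}
\le Ce^{(C+\lambda)T}e^{-\lambda t}\|\phi\|_{H^2}.
\]
This proves Theorem~\ref{main}.\qed

\appendix
\section{Appendix: well-posedness of the closed loop}

We quote the following standard result from \cite[Chapter 6 and Appendix B]{BC}.

\begin{thm}\label{local}
Consider a system \eqref{sys} of any size, with $A,F\in C^2$, $F(x,0)\equiv0$, and $A(x,0)$
diagonal with distinct nonzero entries. Impose the boundary conditions
$(u_+(t,0),u_-(t,1))=\Gamma(u_+(t,1),u_-(t,0))$, where $\Gamma\in C^2$ and $\Gamma(0)=0$. There
is $\delta_0>0$ such that every initial state of $H^2$ norm at most $\delta_0$ that satisfies
the $C^1$ compatibility conditions gives a unique maximal solution
$u\in C^0([0,T^*);H^2)$, with $0<T^*\le\infty$. If $\|u(t)\|_{H^2}\le\delta_0$ on $[0,T^*)$,
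then $T^*=\infty$.
\end{thm}

\begin{proposition}\label{wp}
For every $T>0$ there is $\delta_T>0$ such that, if $\phi$ satisfies \eqref{c0}--\eqref{c1}
and $\|\phi\|_{H^2}\le\delta_T$, then \eqref{sys}, \eqref{bc}, \eqref{fb} has a unique solution
on $[0,T]$. It satisfies $\|u(t)\|_{H^2}\le Ce^{Ct}\|\phi\|_{H^2}$, with $C$ independent
of $T$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{energy} and Proposition~\ref{damp} with $\mu=1$ and a common $\varepsilon$.

\emph{Step 1: a prescribed input.} Let $h\in H^2(0,T)^m$ be small, with
\begin{equation}\label{hinit}
h(0)=\phi_-(1),\qquad\dot h(0)=\psi_-(1).
\end{equation}
Extend $h$ boundedly to $H^2(0,\infty)^m$, with support in $[0,T+1]$. Choose distinct positive
numbers $c_1,\dots,c_m$ smaller than $1/\kappa$ and $1/(T+1)$. Adjoin to \eqref{sys} the
equations
\[
\partial_ty_i+c_i\partial_xy_i=0,\qquad y_i(t,0)=0,\qquad y_i(0,x)=h_i\big((1-x)/c_i\big),
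\]
and impose $u_-(t,1)=y(t,1)$. Theorem~\ref{local} applies to $(u,y)$. Since
$y_i(t,x)=h_i(t+(1-x)/c_i)$, the component $u$ solves \eqref{sys}, \eqref{bc}. As long as
$t\le T$ and $u$ is $\varepsilon$-small, \eqref{open} and Gronwall's lemma give
\begin{equation}\label{apriori}
\|u(t)\|_{H^2}^2\le C_T\Big(\|\phi\|_{H^2}^2+\int_0^t|\ddot h|^2\Big).
\end{equation}
For small $\phi$ and $h$, it follows by continuity that $u$ is $\varepsilon$-small and
$\|(u,y)\|_{H^2}\le\delta_0$ on $[0,T]\cap[0,T^*)$. Hence $T^*>T$. Denote this solution
by $u^h$.

\emph{Step 2: dependence on the input.} Let $u,\tilde u$ be $\varepsilon$-small solutions with
the same initial state and with inputs $h,\tilde h$. Their difference $z$ satisfies
$|\mathcal Dz|\le C|z|$ and $|z_+(t,0)|\le q|z_-(t,0)|$. By Lemma~\ref{energy} and Gronwall's
lemma,
\begin{equation}\label{diff}
\|u(t)-\tilde u(t)\|^2\le C_T\int_0^t|h-\tilde h|^2 .
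\end{equation}

\emph{Step 3: closing the loop.} For $M\ge1$, let $\mathcal S$ be the set of
$h\in W^{2,\infty}(0,T)^m$ that satisfy \eqref{hinit} and
$|\ddot h(t)|\le Me^{Mt}\|\phi\|_{H^2}$ almost everywhere. It is nonempty and closed in
$C^0([0,T])^m$. If $\delta_T$ is small, depending on $M$ and $T$, Step~1 applies to every
$h\in\mathcal S$. The function $\B u^h$ satisfies \eqref{hinit} by \eqref{c1}, and by
\eqref{vt} and \eqref{apriori},
\[
\Big|\frac{d^2}{dt^2}\B u^h(t)\Big|^2\le C\|u^h(t)\|_{H^2}^2\le C_TMe^{2Mt}\|\phi\|_{H^2}^2 ,
\]
with $C_T$ independent of $M$. Fix $M\ge C_T$. Then $h\mapsto\B u^h$ maps $\mathcal S$ into
itself. By \eqref{diff} it is a contraction for the norm $\max_te^{-\nu t}|h(t)|$ when $\nu$ is
large. Its fixed point gives a closed-loop solution.

Finally, by \eqref{closed} any closed-loop solution satisfies $\dot E\le CE$ as long as it is
$\varepsilon$-small. For small $\delta_T$ it therefore stays $\varepsilon$-small on $[0,T]$ and
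obeys the stated bound. Uniqueness follows from \eqref{diff}, the inequality
$|h-\tilde h|\le C\|u-\tilde u\|$, and Gronwall's lemma.
\end{proof}

\end{document}
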